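# Streaming Pointwise Mutual Information without Explicit Rank Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Durme and Lall showed that explicitly listing, for every $x\in X$, the $k$ items of $Y$ with highest pointwise mutual information (PMI) takes $\Omega(n|X|)$ time on a stream of $n$ pairs. They asked what happens when the lists need not be explicit. We prove that $n|X|^{1-o(1)}$ time is needed by *any* linear-space representation whose read-only membership queries take $o(\lg|X|)$ probes, even with bounded error. The bound assumes logarithmic word size, $k=|X|^{o(1)}$, $|Y|\ge\sqrt{|X|}$ and $k|X|\le n\le|X|^{O(1)}$, and rests on no conjecture. For i.i.d. streams the answer is the opposite. Explicit lists can still cost $\Omega(|X|\sqrt n)$, but an exact linear-space algorithm takes expected amortized time $O(\lg^2 n)$ per item and expected time $O(k)$ per list, for every distribution.

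## 1 Introduction

One new occurrence of a word can change the best associates of every word it has appeared with. Van Durme and Lall [2009] turned this into an $\Omega(n|X|)$ lower bound for maintaining top-$k$ PMI lists online. Their proof counts changes to the output, so it does not apply to an algorithm that does even a little work when a list is requested. They left open whether such an algorithm can be efficient.

We extend their bound, up to a factor $|X|^{o(1)}$ and in the parameter range above, to every linear-space data structure with sublogarithmic, read-only queries. This follows from a general trade-off between space, query time and update time (Theorem 1). For linear space, the proof also raises the best threshold of this kind known to us, due to Clifford, Grønlund and Larsen [2015], from $o(\lg|X|/\lg\lg|X|)$ probes to $o(\lg|X|)$. We then show that on i.i.d. streams, giving up explicit lists makes the exact problem feasible (Theorem 2).

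## 2 Problem Definition and Notation

The stream consists of at most $n$ pairs $\langle x,y\rangle\in X\times Y$. We call elements of $X$ *rows* and elements of $Y$ *columns*. After $s$ items, let $c(x,y)$, $c(x)$ and $c(y)$ be the counts, and let $N$ be the number of distinct pairs seen. Then

$$\mathrm{PMI}(x,y)=\lg\frac{s\,c(x,y)}{c(x)c(y)}.$$

Within a row, PMI orders the columns as the *score* $c(x,y)/c(y)$ does. The set $\mathrm{PMI}_k(x)$ consists of the $k$ highest-scoring columns with $c(x,y)>0$, or all of them if there are fewer. Ties are broken arbitrarily.

Our lower bound is in the cell-probe model. An algorithm keeps a *table* of initially blank cells, with addresses and contents of $w\ge\lg n$ bits. Updates may also use unlimited private memory and computation. The *cost* of a stream is its length plus the number of writes to the table. A *query* asks whether $y\in\mathrm{PMI}_k(x)$. It reads the table adaptively and does not write. Updates and queries share a random string.

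For $\sigma,t\ge1$, a **$(\sigma,t)$-algorithm** satisfies the following after every fixed stream of length at most $n$:

1. At most $\sigma(N+k|X|)$ cells are nonblank.
2. Each query reads at most $t$ cells in expectation. It is correct with probability at least $2/3$ whenever its answer does not depend on ties.

*Linear space* means $\sigma=O(1)$, which is room for all exact counts and all rank lists. For an ordinary program the table is its whole memory, and a bound on cost is a bound on running time. Explicit maintenance is the case $\sigma=1$, $t=k$ (when a column fits in a word), however much other memory it uses.

## 3 Motivation

Four lines of earlier work bear on our question and supply some of our tools.

**Streaming Association Scores** Besides their lower bound, Van Durme and Lall [2009] gave a buffered heuristic and analyzed its errors under i.i.d. and Zipfian assumptions. Campagna and Pagh [2010] studied the space needed to find similar pairs in transaction streams, and Tai *et al.* [2018] estimated PMI with sketched classifiers. These methods approximate in order to save space. We keep exact counts and study time. We know of no later strengthening of the $\Omega(n|X|)$ bound.

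**Threshold Lower Bounds** In the Multiphase Problem of Pătraşcu [2010], $m$ sets are preprocessed, an update supplies another set, and a query asks whether it meets a specified one of the first $m$. The result closest to ours is by Clifford, Grønlund and Larsen [2015]. For $w=\Theta(\lg m)$ and $m\lg^{O(1)}m$ space, they show that query time $o(\lg m/\lg\lg m)$ forces update time $m^{1-o(1)}$. We borrow their idea of using so few possible updates that the writes of all of them can be communicated.

Ko [2026a] proves query time $\Omega((\lg m/\lg(uw))^2)$ for insertion time $u$, and Ko [2026b] obtains amortized bounds. These need no space restriction, but that trade-off gives only a constant when $u$ is polynomial in $m$, the range that concerns us.

**Cell Sampling** Our encoding samples memory cells, following Panigrahy, Talwar and Wieder [2010] and Larsen [2012]. We weight each surviving query by its inverse survival probability, as in Horvitz and Thompson [1952]. The equalizing coin of Ko [2026c] serves a similar purpose. We also use the standard second-moment bound for points and lines over a finite field; see Murphy and Petridis [2016].

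**Lazy Monitoring** Refreshing a value only when it leaves a slack interval is familiar from top-$k$ monitoring [Babcock and Olston, 2003]. Zhou and Xiong [2011] maintain correlations through periodically recomputed upper bounds. Our query stops by the rule of Fagin, Lotem and Naor [2003], and its analysis uses a shifting argument like that of Kalai and Vempala [2005]. What we add is a width of slack that makes both updates and exact queries cheap for every distribution.

## 4 Lower Bound

Two examples show what counting changes to the output can and cannot establish.

**Example 1 (many changes, little work)**: The hard stream of Van Durme and Lall has two columns, which take turns being best for almost every row. An algorithm that stores only the counts handles this stream in constant time per item. It answers any query by reading four counters.

**Example 2 (many changes without an adversary)**: Let $k=1$ and $2\le|X|\le n$. Draw each column uniformly from $\{y_1,y_2\}$. Independently, draw each of $|X|-1$ rare rows with probability $1/n$, and the remaining row otherwise.

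Fix an even $s\in[n/2,n)$. With probability $\frac14\binom{s}{s/2}2^{-s}=\Omega(n^{-1/2})$, the column counts are equal at time $s$ and items $s,s+1$ both use $y_2$. Given this, with probability

$$\tfrac s2\left(\tfrac s2-1\right)n^{-2}(1-1/n)^{s-1}=\Omega(1),$$

a given rare row occurs exactly once with each column before time $s$, and not at times $s,s+1$. Its best column then changes from $y_2$ to $y_1$ between times $s-1$ and $s+1$. Summing over $s$ and the rows, explicit lists undergo $\Omega(|X|\sqrt n)$ changes in expectation. Section 5 avoids this cost too.

A bound for general representations must therefore show that the changes cannot be summarized.

**Theorem 1:** There is an absolute constant $C$ with the following property. If $k|X|\le n$ and $|Y|\ge\sqrt{|X|}$, then every $(\sigma,t)$-algorithm has, on some stream of length at most $n$, expected cost at least

$$\frac{n|X|}{(2kw)^{C}\,(2+\sigma w/t)^{Ct}}.$$

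The proof uses a random family of sets. Let $q\ge7$ be prime and let $m$ be a positive multiple of $q$. *Points* are elements of $\mathbb F_q^2$, and *lines* are the $q^2$ nonvertical lines. Divide $m$ rows into blocks of size $q$. Independently for each block and each $a\in\mathbb F_q$, assign the values $f_x(a)\in\mathbb F_q$ to the rows of the block by a uniformly random bijection. Put

$$F_x=\{(a,f_x(a)):a\in\mathbb F_q\}.$$

Every point lies in exactly $m/q$ of these sets. A fixed line misses a fixed $F_x$ with probability $(1-1/q)^q\ge1/3$. The family $f=(f_x)$ has entropy

$$H(f)=m\lg(q!)\ge mq(\lg q-2).\tag{1}$$

Suppose that $f$ and an independent random string $R$ determine a table $M$ and, for each line $\ell$, a table $M_\ell$. A *log* is a word of a fixed prefix-free code, determined by $f$ and $R$, from which a fixed rule computes $M_\ell[u]$ given $\ell$, the address $u$ and $M[u]$.

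**Lemma 1:** There is an absolute constant $A\ge6$ such that the following holds whenever $q\ge(2w)^A(2+\sigma w/t)^{At}$. Suppose $M$ has at most $32\sigma mq$ nonblank cells. Suppose a procedure, given $x$, $\ell$ and $R$, decides whether $\ell$ misses $F_x$ by reading $M_\ell$, with error at most $1/3$ and at most $t$ expected probes for every fixed $f,x,\ell$. Then every log has expected length greater than $mq$ bits.

**Proof of Lemma 1:** Assume there is a log of expected length at most $mq$. We will encode $f$ in fewer bits than (1) allows. All hidden constants are absolute and independent of $A$.

*Reducing the error.* Stop the procedure after $\lceil100t\rceil$ probes, which adds at most $1/100$ to its error. Then take the majority of a constant number of independent copies, each with its own tables and log. Keeping the same notation, we now have:

- error at most $1/2000$, and at most $\tau=O(t)$ probes in every execution;
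- $O(\sigma mq)$ nonblank cells in $M$, each described with its address in $O(w)$ bits;
- a log of expected length $O(mq)$.

Let $p=1/(2+\sigma w/t)$. For large enough $A$,

$$p^{-\tau}\le q^{1/8},\qquad \tau w\le q^{1/2},\qquad 400\tau q^{-1/4}\le\tfrac1{100},\qquad 100q^{3/4}\le\tfrac q{20}.\tag{2}$$

Let $g_x(\ell)=1$ if the procedure answers "misses" on $(x,\ell)$, and $g_x(\ell)=0$ otherwise. Given $f$ and $R$, an address is *heavy for $x$* if the procedure reads it on $(x,\ell)$ for at least $q^{3/2}$ lines $\ell$. Otherwise it is *light for $x$*. Each row has at most $\tau\sqrt q$ heavy addresses.

*The first part of the message.* The encoder and decoder share $R$ and an independent set $\Sigma$, which contains each address independently with probability $p$. The encoder sends, in self-delimiting form:

1. the log;
2. for each row, its heavy addresses and their contents in $M$;
3. the nonblank cells of $M$ with addresses in $\Sigma$.

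By (2) and $p\sigma w\le t$, the expected length is

$$O(mq+m\tau\sqrt q\,w+p\sigma mqw)=O(tmq).$$

The decoder now knows $M_\ell[u]$, for all $\ell$, whenever $u$ is heavy for $x$ or lies in $\Sigma$. It simulates the procedure on every $(x,\ell)$. If the simulation asks for a light address outside $\Sigma$, it sets $h_x(\ell)=0$. Otherwise it sets $h_x(\ell)=g_x(\ell)p^{-j}$, where $j$ is the number of distinct light addresses read. Thus

$$\mathbb E[h_x(\ell)\mid f,R]=g_x(\ell),\qquad 0\le h_x(\ell)\le q^{1/8}.\tag{3}$$

*There are few candidates.* For a function $h$ on lines, let $\operatorname{av}(h)$ be its average, and let $\operatorname{av}_P(h)$ be its average over the $q$ lines through the point $P$. Call $P$ a *candidate for $x$* if

$$\operatorname{av}_P(h_x)\le\operatorname{av}(h_x)-\tfrac1{10}.$$

The decoder can list the candidates. To count them, put $z=h_x-\operatorname{av}(h_x)$. We have $\sum_\ell z(\ell)=0$ and

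$$|\ell\cap\ell'|=q\,\mathbf 1[\ell=\ell']+1-\mathbf 1[\ell,\ell'\text{ have equal slope}].$$

Therefore

$$\sum_P\Big(\sum_{\ell\ni P}z(\ell)\Big)^2=q\sum_\ell z(\ell)^2-\sum_{\alpha\in\mathbb F_q}\Big(\sum_{\ell\text{ of slope }\alpha}z(\ell)\Big)^2\le q\sum_\ell h_x(\ell)^2\le q^{13/4}.$$

Dividing by $q^2$ gives $\sum_P\operatorname{av}_P(z)^2\le q^{5/4}$. So each row always has at most $100q^{5/4}$ candidates.

*True points are often candidates.* Fix $x$ and $a$, and let $P=(a,f_x(a))$. We make three estimates.

First, $\operatorname{av}(g_x)$ lies in $[0,1]$ and has mean at least $\frac13(1-\frac1{2000})>0.3$. Hence $\operatorname{av}(g_x)\ge0.2$ with probability at least $1/8$.

Second, condition on $f$ and $R$. The variables $h_x(\ell)$ and $h_x(\ell')$ are independent unless the two true executions read a common light address. For each $\ell$, this happens for at most $\tau q^{3/2}$ lines $\ell'$. By (3),

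$$\operatorname{Var}(\operatorname{av}(h_x)\mid f,R)\le q^{-4}\cdot q^2\cdot\tau q^{3/2}\cdot q^{1/4}=\tau q^{-1/4}.$$

Chebyshev's inequality and (2) give $|\operatorname{av}(h_x)-\operatorname{av}(g_x)|\le0.05$, except with probability at most $1/100$.

Third, every line through $P$ meets $F_x$, so $g_x(\ell)=1$ on such a line is an error. The error bound holds for each fixed $f$, so (3) gives $\mathbb E[\operatorname{av}_P(h_x)]\le1/2000$. By Markov's inequality, $\operatorname{av}_P(h_x)\le0.05$, except with probability at most $1/100$.

When all three events occur, $P$ is a candidate. This has probability at least $1/8-2/100>1/10$.

*The second part of the message.* Call $(x,a)$ *cheap* if $(a,f_x(a))$ is a candidate for $x$ and at most $\sqrt q$ candidates for $x$ have first coordinate $a$. In each row, the second condition fails for at most $100q^{3/4}\le q/20$ values of $a$. The expected number of cheap pairs is therefore at least $mq/20$.

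For each $(x,a)$, the encoder sends a bit saying whether it is cheap. It then identifies $f_x(a)$ among the candidates in $\lceil\frac12\lg q\rceil$ bits if the pair is cheap, and directly in $\lceil\lg q\rceil$ bits if not.

For each fixed $R$ and $\Sigma$, the whole message is a prefix-free encoding of $f$. Since $f$ is independent of $(R,\Sigma)$, the expected length is at least $H(f)$. Hence

$$mq(\lg q-2)\le mq\lg q-\tfrac1{40}mq\lg q+O(tmq).$$

This says $\lg q=O(t)$. But $\lg q\ge At$, a contradiction for large $A$. $\square$

**Proof of Theorem 1:** Let $Q=(2kw)^A(2+\sigma w/t)^{At}$ and choose a prime $q\in[Q,2Q]$. We prove the bound $n|X|/q^6$. As $q^6\le Q^7$, this gives the theorem with $C=7A$. If $q^6>|X|$, any stream of length $n$ suffices, so assume $q^6\le|X|$.

Let $K=k|X|$, and let $m$ be the largest multiple of $q$ with $mq\le K/8$. Then $mq\ge K/8-q^2\ge K/16$. Since $k\le q$, we also have $m\le|X|/8$. Choose $m$ rows to carry the sets $F_x$, and one spare row $x_0$.

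The columns are the $q^2$ points, together with one *anchor* and $k-1$ *fillers* for each of the $q$ positions in a block. These number $q^2+kq\le2q^2\le\sqrt{|X|}\le|Y|$.

*The stream.* First pair each of the $m$ rows $x$ once with every point of $F_x$, and once with the anchor and each filler of its position. This takes $m(q+k)\le K/4$ items and gives every column the count $m/q$.

All later items use the row $x_0$. A *round* for a line $\ell$ has two halves, separated by a *checkpoint*. The table gives the number of occurrences of each column.

| Column | Before the checkpoint | After the checkpoint |
|---|---|---|
| point on $\ell$ | 1 | 2 |
| anchor | 2 | 1 |
| point off $\ell$ | 3 | 0 |

Between rounds, all points and anchors have a common count $D\ge m/q$. At the checkpoint, the scores in a row $x\ne x_0$ are

$$\underbrace{\frac qm}_{\text{fillers}}>\underbrace{\frac1{D+1}}_{F_x\cap\ell}>\underbrace{\frac1{D+2}}_{\text{anchor}}>\underbrace{\frac1{D+3}}_{F_x\setminus\ell}.$$

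So the anchor of $x$ belongs to $\mathrm{PMI}_k(x)$ exactly when $\ell$ misses $F_x$, however ties are broken.

A *sweep* consists of one round for each line, in a fixed order. It has $3q^2(q^2+q)\le6q^4$ items. Append $\lfloor n/(12q^4)\rfloor\ge n/(24q^4)$ sweeps. The stream has length at most $n$ and at most $K/4+2q^2\le K$ distinct pairs. The table therefore has at most $2\sigma K\le32\sigma mq$ nonblank cells after each item.

*The cost of a sweep.* Fix a sweep, and let $W$ be the number of writes during it. Let $M$ be the table at its start, and let $M_\ell$ be the table at the checkpoint of $\ell$. List the writes in order. For each, record a continuation bit, its address, its contents and the number of earlier checkpoints in the sweep. This is a log of at most $4wW+1$ bits.

Apply Lemma 1, with the anchor query as the procedure. It gives

$$\mathbb E W\ge\frac{mq}{5w}\ge\frac{|X|}{80w}.$$

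Summing over the sweeps, the expected cost is at least $n|X|/(1920wq^4)\ge n|X|/q^6$. Some fixed $f$ attains this average. $\square$

**Corollary 1:** Let $k|X|\le n\le|X|^{O(1)}$, $|Y|\ge\sqrt{|X|}$, $w=\Theta(\lg n)$ and $k=|X|^{o(1)}$. A $(\sigma,t)$-algorithm has expected cost at least $n|X|^{1-o(1)}$ on some stream in each of these cases:

- $\sigma=O(1)$ and $t=o(\lg|X|)$;
- $\sigma=|X|^{o(1)}$ and $t=O(1)$.

**Proof of Corollary 1:** In both cases $\lg(2kw)+t\lg(2+\sigma w/t)=o(\lg|X|)$. For the first, use that $\xi\lg(2+\sigma/\xi)\to0$ as $\xi=t/w\to0$. $\square$

The exponent of $|X|$ is optimal. An item alters the scores of only one column, so under a fixed tie-breaking rule each list gains and loses at most one member. When a pair fits in a word, marking the members in the table gives $\sigma=t=1$ with at most $2|X|$ writes per item.[1]

Lemma 1 also gives the threshold improvement mentioned in the introduction.

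**Corollary 2:** Consider the Multiphase Problem on $m$ subsets of $\{1,\dots,m\}$, with $w=\Theta(\lg m)$. Suppose preprocessing uses space linear in $m$ plus the total size of the sets, and queries have error at most $1/3$ and expected time $o(\lg m)$. Then on some input the update writes $m^{1-o(1)}$ cells in expectation.

**Proof of Corollary 2:** The least prime $q$ allowed by Lemma 1 is $m^{o(1)}$. Round $m$ down to a multiple of $q$, leaving the other sets empty. Let $M$ be the table after preprocessing the sets $F_x$, and let $M_\ell$ be the result of applying the update $\ell$ to $M$. The writes of all $q^2$ updates, each tagged with its line, form a log with $O(w)$ bits per write. So some update makes $\Omega(m/(qw))$ writes in expectation. $\square$

## 5 Algorithm

The stream in Theorem 1 steers the column counts deliberately. Independent arrivals are much easier, and no Zipfian or other assumption on the distribution is needed. We work on a word RAM with $\Theta(\lg n)$-bit words, where rows are array indices and columns fit in a word.

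**Theorem 2:** There is a deterministic one-pass algorithm that, given the length bound $n$, uses $O(N+|X|)$ words and returns an exact set $\mathrm{PMI}_k(x)$ on request, at any point of any stream. If the items are i.i.d. from an arbitrary unknown distribution, then:

1. the expected total update time is $O(n\lg^2n)$;
2. for each fixed time and row, a request takes expected time $O(k)$;
3. with probability at least $1-1/n$, all possible requests at all times take time $O(k+\lg n)$.

Let $B$ be the least perfect square with $B\ge\max(400,20\ln n)$. A pair that has occurred is *high* if its score is at least $1/B$, and *low* otherwise. A column has at most $B$ high pairs, so we can afford to keep their scores current.

For low pairs we predict the column count. Each column $y$ seen so far has a rate $\rho(y)$ and a width $\Delta(y)$. To *refresh* $y$ at time $s$ is to set

$$\Delta(y)=\frac{\lfloor\sqrt{c(y)}\rfloor}{\sqrt B},\qquad\rho(y)=\frac{c(y)-\Delta(y)/2}{s}.$$

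We refresh $y$ at its first occurrence, and afterwards whenever the following invariant fails:

$$0\le c(y)-s\rho(y)\le\Delta(y).\tag{4}$$

Put $u(x,y)=c(x,y)/(s\rho(y))$ and $\varphi(c)=c-\sqrt{c/B}$. The function $\varphi$ is positive and increasing for $c\ge1$. By (4),

$$\frac{c(x,y)}{c(y)}\le u(x,y)\le\frac{c(x,y)}{\varphi(c(y))}.\tag{5}$$

Each row keeps two balanced search trees whose entries are linked in decreasing order. The tree $H(x)$ holds its high pairs, keyed by score. The tree $L(x)$ holds its low pairs, keyed by $c(x,y)/\rho(y)$. This orders them by $u(x,y)$ without involving $s$.

**Algorithm 1** LAZY-EXACT-PMI

```
On item <x,y> at time s:
 1: increment c(x,y) and c(y); if y is new, refresh y
 2: reclassify and re-key <x,y> and the previously high pairs of y
 3: for each column y' violating (4) do
 4:     refresh y' and re-key its low pairs

On a request for row x:
 5: if H(x) has at least k entries, return the first k
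 6: for j = k, 2k, 4k, ... do
 7:     compute exact scores for H(x) and the first j entries of L(x)
 8:     select the best k of these (all of them, if there are fewer)
 9:     if L(x) is exhausted, or its next entry has u at most the
            least selected score, return the selection
```

Pairs not treated in line 2 keep their class, and their keys change only in line 4. A column other than $y$ can violate (4) only when $s>c(y')/\rho(y')$, so a priority queue on this quantity finds the columns in line 3. Counts and the pairs of each column are also kept in search trees. All keys are ratios of $O(\lg n)$-bit integers, and the space is $O(N+|X|)$. An item takes time $O(B\lg n)$, plus $O(c(y')\lg n)$ for each refreshed column $y'$.

Requests are exact by the first inequality in (5). To bound their time, let $\theta^*$ be the $k$th largest score in row $x$. Put $Z=0$ if the row has fewer than $k$ pairs or $\theta^*\ge1/B$. Otherwise let $Z$ be the number of its low pairs with $u(x,y)\ge\theta^*$. In that case, once $j\ge Z$, every pair of score at least $\theta^*$ has been examined and line 9 stops. With linear-time selection, a request takes time $O(k+Z)$ in all cases.

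### 5.1 Running Time Bound

From here on the stream is i.i.d. We show that the width $\Delta$ is large enough to make refreshes rare and small enough to keep $Z$ near $k$.

**Lemma 2:** Let column $y$ have marginal probability $p$, count $c_s$ at time $s$, and refresh times $s_1<s_2<\cdots\le n$. Then $\mathbb E\sum_i c_{s_i}=O(Bpn)$.

**Proof of Lemma 2:** The last refresh contributes at most $c_n$, whose mean is $pn$. Each range $[2^j,2^{j+1})$ contains at most two times $s_i$ with $s_{i+1}>3s_i/2$. These contribute $O(\sum_{2^j\le n}p2^j)=O(pn)$ in expectation.

For each remaining $i$, let $\delta_i=(s_{i+1}-s_i)/s_i\le1/2$, and let $\Delta$ and $\rho$ be the values set at time $s_i$. The process $D_s=c_s-ps$ is a martingale with $\mathbb E D_s^2\le ps$, and

$$c_{s_{i+1}}-s_{i+1}\rho-\Delta/2=(D_{s_{i+1}}-D_{s_i})-\delta_iD_{s_i}+\delta_i\Delta/2.$$

Since (4) fails at time $s_{i+1}$, the left side exceeds $\Delta/2$ in absolute value. Hence $|(D_{s_{i+1}}-D_{s_i})-\delta_iD_{s_i}|>\Delta/4$, and so

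$$c_{s_i}\le4B\Delta^2\le128B\left[(D_{s_{i+1}}-D_{s_i})^2+\delta_i^2D_{s_i}^2\right].$$

The refresh times, padded with the value $n$, are bounded stopping times. By orthogonality of martingale increments, the first terms in the bracket have expected sum at most $\mathbb E D_n^2\le pn$.

For the second terms, consider the remaining $i$ with $s_i\in[2^j,2^{j+1})$. Their intervals $[s_i,s_{i+1})$ are disjoint and lie in $[2^j,3\cdot2^j]$. Thus $\sum\delta_i\le2$ and $\sum\delta_i^2\le1$. They contribute at most $\max_{s\le\min(n,2^{j+1})}D_s^2$, whose mean is at most $4p2^{j+1}$ by Doob's inequality. Summing over $j$ gives $O(pn)$. $\square$

The next lemma uses a standard fact [Dubhashi and Ranjan, 1998]. The coordinates of a multinomial vector are negatively associated. Consequently, a sum $S$ of indicators, each a nonincreasing function of a different coordinate, obeys the Chernoff bounds

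$$\Pr(S<\mu/2)\le e^{-\mu/8}\ \text{ if }\mathbb ES\ge\mu,\qquad\Pr(S>2\mu)\le e^{-\mu/3}\ \text{ if }\mathbb ES\le\mu.\tag{6}$$

**Lemma 3:** There is an absolute constant $\kappa$ such that, for every time $s$, row $x$ and integer $j\ge2k$, we have $\Pr(Z>\kappa j)\le2e^{-j/8}$. This holds even conditioned on all the counts in row $x$.

**Proof of Lemma 3:** Condition on the counts $a_y=c(x,y)$. The counts $b_y=c(y)-a_y$ are then multinomial, with $s'=s-c(x)$ trials and some probabilities $\pi_y$. If $s'=0$, all scores are 1 and $Z=0$, so assume $s'>0$. For $\theta>0$, count the columns with $a_y\ge1$ in three ways:

$$V(\theta)=\#\Big\{\frac{a_y}{a_y+b_y}\ge\theta\Big\},\quad V^+(\theta)=\#\Big\{\frac{a_y}{a_y+b_y}>\theta\Big\},\quad U(\theta)=\#\Big\{\frac{a_y}{\varphi(a_y+b_y)}\ge\theta\Big\}.$$

Each of these sums satisfies (6). We first show that

$$\mathbb E\,U(\theta)\le(1+e^{30})\,\mathbb E\,V^+(\theta)+2\qquad\text{for }\theta<1/B.\tag{7}$$

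At most one column has $\pi_y>1/2$, and it contributes at most 1. Fix any other column and drop the subscript. Put

$$\lambda=s'\pi,\qquad z=a/\theta>aB,\qquad v=\lceil z\rceil-1-a,\qquad h=\lfloor1+2\sqrt{z/B}\rfloor.$$

Then $v\ge z/2\ge B/2$ and $h\le5\sqrt{v/B}\le\frac12\min(v,\sqrt{vB})$. The column counts in $V^+(\theta)$ exactly when $b\le v$. Since $\varphi(z+2\sqrt{z/B})>z$, it counts in $U(\theta)$ only if $b\le v+h$.

Suppose first that $\lambda\le v+\sqrt{vB}$. For $i\ge v-h$ in the support of $b$,

$$\frac{\Pr(b=i+1)}{\Pr(b=i)}=1+\frac{\lambda-i-(1-\pi)}{(i+1)(1-\pi)}\le1+6\sqrt{B/v}.$$

Over $h$ steps these ratios multiply to at most $e^{30}$. Therefore

$$\Pr(v<b\le v+h)\le e^{30}\Pr(v-h<b\le v),$$

and so $\Pr(b\le v+h)\le(1+e^{30})\Pr(b\le v)$.

Suppose instead that $\lambda>v+\sqrt{vB}$. The binomial lower tail bound gives

$$\Pr(b\le v+h)\le\exp\left(-\frac{(\lambda-v-h)^2}{2\lambda}\right).$$

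The fraction increases with $\lambda$ in this range. At $\lambda=v+\sqrt{vB}\le5v/2$, it is at least $(vB/4)/(5v)=B/20\ge\ln n$. At most $n$ columns have $\lambda\ge1$, so the columns in this case contribute at most 1 in total. This proves (7).

If row $x$ has at most $j$ pairs, then $Z\le j$. Otherwise $\mathbb E\,V(\theta)$ is a nonincreasing, left-continuous step function that exceeds $j$ near 0 and vanishes beyond 1. Let $\theta$ be the largest value with $\mathbb E\,V(\theta)\ge j$. Taking the limit from the right gives $\mathbb E\,V^+(\theta)\le j$.

By (6), except with probability $e^{-j/8}$ we have $V(\theta)\ge j/2\ge k$, and hence $\theta^*\ge\theta$. If $\theta\ge1/B$, this gives $Z=0$. If $\theta<1/B$, it gives $Z\le U(\theta)$ by (5). In that case (7) yields $\mathbb E\,U(\theta)\le(2+e^{30})j$, and (6) completes the proof with $\kappa=2(2+e^{30})$.[2] $\square$

**Proof of Theorem 2:** Exactness and the space bound were shown above. Summing Lemma 2 over the columns gives expected update time $O(Bn\lg n)=O(n\lg^2n)$. Lemma 3 gives $\mathbb EZ=O(k)$.

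For the last claim, take $j=2k+\lceil32\ln n\rceil$. At each time, at most $n$ rows have occurred and all others have $Z=0$. Lemma 3 holds conditioned on a row having occurred, so a union bound over times and rows gives failure probability at most $2n^2e^{-j/8}\le1/n$. $\square$

## 6 Conclusions

Whether implicit rank lists help depends on the stream. In the worst case, under the conditions of Corollary 1, a linear-space representation must spend $\Omega(\lg|X|)$ time on queries before it can save any fixed power of $|X|$ on updates. On i.i.d. streams, explicit lists can require polynomial work per item, while implicit ones allow exact answers in expected time $O(k)$ with polylogarithmic expected amortized updates.

Some restriction on queries is necessary in Theorem 1, since storing the counts alone takes $O(1)$ writes per item. We do not know whether the bound $n|X|^{1-o(1)}$ persists for all polylogarithmic query times, or without the space restriction. We have not tested Algorithm 1 on text, where pairs from the same document are dependent.

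## Footnotes

[1] For explicit lists themselves, the bound of Van Durme and Lall remains sharper, by the denominator in Theorem 1.

[2] We have not optimized any of the constants.

## References

[Babcock and Olston, 2003] Brian Babcock and Chris Olston. Distributed top-k monitoring. In *Proceedings of SIGMOD*, 2003.

[Campagna and Pagh, 2010] Andrea Campagna and Rasmus Pagh. On finding similar items in a stream of transactions. arXiv:1010.2371, 2010.

[Clifford, Grønlund and Larsen, 2015] Raphaël Clifford, Allan Grønlund, and Kasper Green Larsen. New unconditional hardness results for dynamic and online problems. In *Proceedings of FOCS*, 2015.

[Dubhashi and Ranjan, 1998] Devdatt Dubhashi and Desh Ranjan. Balls and bins: A study in negative dependence. *Random Structures & Algorithms*, 13(2):99–124, 1998.

[Fagin, Lotem and Naor, 2003] Ronald Fagin, Amnon Lotem, and Moni Naor. Optimal aggregation algorithms for middleware. *Journal of Computer and System Sciences*, 66(4):614–656, 2003.

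[Horvitz and Thompson, 1952] D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47:663–685, 1952.

[Kalai and Vempala, 2005] Adam Kalai and Santosh Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.

[Ko, 2026a] Young Kun Ko. Unconditional Boolean dynamic lower bounds from disjointness. arXiv:2610.10904, 2026.

[Ko, 2026b] Young Kun Ko. Amortized cell-probe lower bounds for dynamic Boolean problems. arXiv:2611.11508, 2026.

[Ko, 2026c] Young Kun Ko. A tight superlogarithmic cell-probe bound for a dynamic Boolean problem. arXiv:2612.38361, 2026.

[Larsen, 2012] Kasper Green Larsen. Higher cell probe lower bounds for evaluating polynomials. In *Proceedings of FOCS*, 2012.

[Murphy and Petridis, 2016] Brendan Murphy and Giorgis Petridis. A point-line incidence identity in finite fields, and applications. arXiv:1601.03981, 2016.

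[Panigrahy, Talwar and Wieder, 2010] Rina Panigrahy, Kunal Talwar, and Udi Wieder. Lower bounds on near neighbor search via metric expansion. In *Proceedings of FOCS*, 2010.

[Pătraşcu, 2010] Mihai Pătraşcu. Towards polynomial lower bounds for dynamic problems. In *Proceedings of STOC*, 2010.

[Tai *et al.*, 2018] Kai Sheng Tai, Vatsal Sharan, Peter Bailis, and Gregory Valiant. Sketching linear classifiers over data streams. In *Proceedings of SIGMOD*, 2018.

[Van Durme and Lall, 2009] Benjamin Van Durme and Ashwin Lall. Streaming pointwise mutual information. In *Advances in Neural Information Processing Systems 22*, pages 1892–1900, 2009.

[Zhou and Xiong, 2011] Wenjun Zhou and Hui Xiong. Checkpoint evolution for volatile correlation computing. *Machine Learning*, 2011.
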